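# Three Binary Agents Are Never Chaotic: A Determinant Dichotomy for Replicator Dynamics in Polymatrix Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study replicator dynamics in polymatrix games with three agents, two strategies per agent and arbitrary payoffs. The interior dynamics are governed by a single determinant. If it vanishes, the trajectories are planar or drift to the boundary. If it does not, every interior trajectory converges either to the boundary or to the fully mixed Nash equilibrium. Hence every recurrent trajectory is stationary or periodic, and the topological entropy is zero in every such game. Nagarajan, Mohamed and Piliouras analyzed three of the four types of zero-sum/coordination triangles and left the fourth to simulation. Our theorem covers the fourth type and removes all restrictions on the edge games. The dichotomy also holds for follow-the-regularized-leader dynamics with smooth steep regularizers.

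## 1 Introduction

Replicator dynamics in a two by two game are planar, so they cannot be chaotic. With two agents and three strategies each, the state space has dimension four and chaos is observed (Sato et al., 2002). Three agents with two strategies each, interacting in pairs, fall between these cases. The Poincaré–Bendixson theorem no longer applies to them. Their flow preserves a volume, so one might expect invariant tori and horseshoes.

Nagarajan, Mohamed and Piliouras (2018) studied this question for triangles in which each edge is a zero-sum (z) or a coordination (c) game. For **(z-z-z)** and **(c-c-z)** triangles they showed that trajectories are planar or approach the boundary, with periodic motion in **(z-z-z)** triangles that have an interior equilibrium. The **(c-c-c)** triangles are potential games. For **(z-z-c)** triangles they had no reduction, but their experiments showed neither tori nor chaos. The later results known to us also need special structure: conservation laws, one influencing neighbor per agent, or cyclic symmetry (Section 4.3).

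**Our Results and Techniques.** We exclude tori and chaos for all payoffs. Let $a_{ij}$ measure the effect of agent $j$ on the payoff difference between the two strategies of agent $i$. The matrix $A=(a_{ij})$ has zero diagonal, so
$$\det A=a_{12}a_{23}a_{31}+a_{13}a_{21}a_{32}.$$

**Theorem 1.** *Consider replicator dynamics in any polymatrix game with three agents and two strategies each.*

1. *If $\det A\neq0$, the only interior point that can be an $\alpha$- or $\omega$-limit point is the fully mixed Nash equilibrium, which is unique if it exists. Every interior trajectory converges to this equilibrium or to the boundary, and almost every one converges to the boundary.*
2. *If $\det A=0$, either all interior trajectories converge to the boundary, or each lies in a plane in log-odds coordinates.*
3. *In both cases, every recurrent point of the closed state space is stationary or periodic, and the topological entropy is zero.*

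*Parts 1 and 2 hold for all dynamics of the form (1) below, with $z$ in place of the log-odds.*

Part 2 is the reduction of Nagarajan et al. (2018). Our contribution is part 1, which covers an open dense set of games and yields part 3. It excludes even interior periodic and homoclinic orbits.

The proof has two cases. If some edge has $a_{ij}a_{ji}\ge0$, as in **(z-z-c)** triangles, we construct a global Lyapunov function. If all edges have $a_{ij}a_{ji}<0$, we first use a convexity inequality for pairs of points to show that no trajectory closes up after one revolution. We then modify the flow, preserving this inequality, so that it has a global return map. Brouwer's theory of plane homeomorphisms then excludes recurrence after any number of revolutions.

## 2 Preliminaries

### 2.1 Binary polymatrix games

Agent $i\in\{1,2,3\}$ has an arbitrary $2\times2$ payoff matrix $A^{i,j}$ against each $j\neq i$, and receives the sum of the two payoffs. Let $x_i$ be the probability of her first strategy. That strategy outperforms the second by $(Ax+c)_i$, where $a_{ii}=0$ and
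$$a_{ij}=A^{i,j}_{11}-A^{i,j}_{12}-A^{i,j}_{21}+A^{i,j}_{22},\qquad c_i=\sum_{j\ne i}\big(A^{i,j}_{12}-A^{i,j}_{22}\big).$$
The fully mixed Nash equilibria are the solutions of $Ax+c=0$ in $(0,1)^3$.

A zero-sum edge has $a_{ji}=-a_{ij}$ and a coordination edge has $a_{ji}=a_{ij}$. We call an edge *competitive* if $a_{ij}a_{ji}<0$.

### 2.2 Replicator Dynamics

The replicator dynamics on $[0,1]^3$ are $\dot x_i=x_i(1-x_i)(Ax+c)_i$. In the interior, the log-odds $z_i=\ln\frac{x_i}{1-x_i}$ satisfy
$$\dot z=Ax+c,\qquad x_i=Q_i(z_i),\tag{1}$$
where $Q_i$ is the logistic function.

We allow each $Q_i:\mathbb R\to(0,1)$ to be any $C^1$ bijection with $Q_i'>0$. This includes follow-the-regularized-leader with steep $C^2$ regularizers of positive second derivative, which may differ between agents (Czechowski and Piliouras, 2022). The vector field (1) is bounded and $C^1$, so its flow is complete. Convergence to the boundary means $|z(t)|\to\infty$.

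### 2.3 Dynamical Systems Theory

A *limit set* is the set of accumulation points of a trajectory as $t\to+\infty$ (the $\omega$-limit set) or as $t\to-\infty$ (the $\alpha$-limit set). It is closed and invariant. A continuous function that is monotone along a trajectory is constant on each limit set of that trajectory.

A point is *recurrent* if it belongs to its own $\omega$-limit set. By Poincaré–Bendixson theory, recurrent points of $C^1$ planar flows are stationary or periodic.

**Theorem 2** (Brouwer, 1912; see Franks, 1988). *Let $F$ be an orientation-preserving homeomorphism of $\mathbb R^2$ without fixed points. If $U$ is an open topological disk with $F(U)\cap U=\emptyset$, then $F^n(U)\cap U=\emptyset$ for all $n\geq1$.*

We need the following standard extension.

**Corollary 3.** *The same conclusion holds for every continuous, injective, orientation-preserving map $F:\mathbb R^2\to\mathbb R^2$ without fixed points.*

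**Proof** The map $F$ is open by invariance of domain. In $\mathbb R^2\times\mathbb N$, identify $(u,n)$ with $(F(u),n+1)$. The quotient is an increasing union of open planes. It is therefore a noncompact simply connected surface, and so a plane.

The map $(u,n)\mapsto(F(u),n)$ is a homeomorphism of the quotient, with inverse $(u,n)\mapsto(u,n+1)$. It acts as $F$ on each plane of the union, so it preserves orientation and has no fixed point. Apply Theorem 2. ∎

## 3 Global Analysis of Three Player Games

Until Section 3.4 we assume that $\det A\ne0$ and that $q=-A^{-1}c$ lies in $(0,1)^3$. After a translation of $z$, equation (1) becomes
$$\dot z=Ay,\qquad y_i=x_i-q_i=f_i(z_i).\tag{2}$$
Each $f_i$ is bounded and $C^1$, with $f_i(0)=0$ and $f_i'>0$. We use only these properties of $f_i$. The origin is the only rest point, and our goal is to show that it is the only possible limit point.

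### 3.1 Products of deviations are time derivatives

Let $H_i(z_i)=\int_0^{z_i}f_i$. This function is nonnegative and strictly convex, and it tends to infinity with $|z_i|$. For replicator dynamics it is the K-L divergence of agent $i$'s equilibrium strategy from her current one.

**Lemma 4.** *For each $i\ne j$ there is a linear combination $P_{ij}$ of $H_1,H_2,H_3$ such that $\dot P_{ij}=y_iy_j$ along (2).*

**Proof** We have
$$\begin{pmatrix}\dot H_1\\ \dot H_2\\ \dot H_3\end{pmatrix}=\begin{pmatrix}a_{12}&0&a_{13}\\ a_{21}&a_{23}&0\\ 0&a_{32}&a_{31}\end{pmatrix}\begin{pmatrix}y_1y_2\\ y_2y_3\\ y_3y_1\end{pmatrix},$$
and the determinant of this matrix equals $\det A$. ∎

### 3.2 Games with a non-competitive edge

**Theorem 5.** *If $a_{ij}a_{ji}\ge0$ for some $i\neq j$, then every limit set of (2) is contained in $\{0\}$.*

**Proof** Label the agents so that $a_{23}a_{32}\ge0$. It suffices to find a $C^1$ function $V$ with $\dot V\geq0$, such that $\dot V\equiv0$ only along stationary trajectories.

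*Case 1: $a_{21}a_{31}\neq0$.* Divide $z_i$ and $y_i$ by $a_{i1}$ for $i=2,3$. This preserves our assumptions and gives $a_{21}=a_{31}=1$. Then $d=z_2-z_3$ satisfies
$$\dot d=a_{23}y_3-a_{32}y_2.$$
Since $\det A\neq0$, the numbers $a_{23},a_{32}$ are not both zero. Hence the function $\zeta\mapsto a_{32}f_2(\zeta)+a_{23}f_3(\zeta-d)$ has nowhere vanishing derivative. It has a unique zero $\zeta(d)$, which lies between $0$ and $d$ and depends continuously on $d$. So there is a continuous function $\phi$ with
$$f_2(\zeta(d))=a_{23}\phi(d),\qquad f_3(\zeta(d)-d)=-a_{32}\phi(d).$$

Set $V=P_{23}-\int_0^d\phi$. Then
$$\dot V=y_2y_3-\phi\,(a_{23}y_3-a_{32}y_2)=(y_2-a_{23}\phi)(y_3+a_{32}\phi)+a_{23}a_{32}\phi^2 .$$
Both factors in the product have the sign of $z_2-\zeta(d)=z_3-(\zeta(d)-d)$. Thus $\dot V\ge0$.

If $\dot V\equiv0$ along a trajectory, then both factors and $a_{23}a_{32}\phi$ vanish. Hence $a_{23}y_3\equiv a_{32}y_2\equiv0$. It follows that $\dot z_2=\dot z_3=y_1$ and that one of $z_2,z_3$ vanishes identically. So $y_1\equiv0$, and the trajectory is stationary.

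*Case 2: $a_{21}a_{31}=0$.* By symmetry assume $a_{21}=0$, so that $a_{12}a_{23}a_{31}\ne0$. Set $V=a_{23}(y_2z_3-a_{31}P_{12})$. Then
$$\dot V=a_{23}^2f_2'(z_2)\,y_3z_3+a_{23}a_{32}\,y_2^2\ge0 .$$
If $\dot V\equiv0$, then $z_3\equiv0$, so $z_2$ is constant. The equation $0=\dot z_3=a_{31}y_1+a_{32}y_2$ then shows that $z_1$ is constant. ∎

### 3.3 Games with three competitive edges

**Theorem 6.** *If $a_{ij}a_{ji}<0$ for all $i\ne j$, then every limit set of (2) is contained in $\{0\}$.*

We first normalize the system and prove three lemmas.

**Normal form.** The number $K=-a_{12}a_{23}a_{31}/(a_{13}a_{21}a_{32})$ is positive and different from $1$. Exchanging two agents inverts it, so we may assume $K>1$.

Replacing $z_i$ by $\sigma_iz_i$ and $y_i$ by $y_i/\nu_i$ replaces $a_{ij}$ by $\sigma_ia_{ij}\nu_j$. Starting from $\nu_1=1$, choose the other five constants successively so that $a_{21},a_{23},a_{13},a_{12},a_{32}$ become $-1,1,-1,1,-1$. Then $a_{31}$ becomes $K$.

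The products $a_{ij}a_{ji}$ have kept their signs, so the three numbers $\sigma_i\nu_i$ have a common sign. If it is negative, negate all $\sigma_i$ and reverse time. The new functions $f_i$ are then increasing, and the claim is unaffected because it concerns both kinds of limit set. We arrive at
$$\dot z_1=y_2-\eta,\qquad \dot z_2=\eta-y_1,\qquad \dot z_3=p:=Ky_1-y_2,\tag{3}$$
with $\eta=y_3$. We call this the *original* system, since we will also use (3) with other choices of $\eta$.

Put
$$\theta=K-1,\quad W=\frac{z_1+Kz_2+z_3}{\theta},\quad s=z_1+z_2,\quad v=y_2-y_1,\quad H=H_1+H_2 .$$
For every choice of $\eta$,
$$\dot W=\eta,\qquad \dot s=v,\qquad \dot H=\eta v,\qquad \dot p=Kf_1'(z_1)(y_2-\eta)+f_2'(z_2)(y_1-\eta).\tag{4}$$

Split the plane $\{z_3=0\}$ into
$$\Sigma^\pm=\{z_3=0,\ \pm p>0\},\qquad \mathcal C=\{z_3=p=0\}.$$
The set $\mathcal C$ is a $C^1$ curve, and on it $y_1,y_2,W$ have a common sign. At a point of $\mathcal C$ where $\eta=0$,
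$$\dot p=(K^2f_1'+f_2')\,y_1,\tag{5}$$
which vanishes only at the origin.

The reflection $z\mapsto-z$, with $f_i(\zeta)$ replaced by $-f_i(-\zeta)$, preserves the form of (3). Every statement about the half-space $z_3\ge0$ therefore has a mirror image for $z_3\le0$.

**Comparing two arcs.** Consider a solution of (3) on a compact time interval, with $\eta=y_3+\kappa(t)$, where $\kappa$ is continuous and $\kappa p\ge0$. We call it

- an *upper arc* if $\kappa\ge0$, and $z_3>0$ except possibly at the endpoints;
- a *lower arc* if $\kappa\le0$, and $z_3<0$ except possibly at the endpoints.

The function $W$ is strictly increasing on upper arcs and strictly decreasing on lower arcs.

Let $z^+,z^-$ be two points with the same value of $W$ and with $z_3^+>0>z_3^-$. Write $\Delta$ for the value of a quantity at $z^+$ minus its value at $z^-$. Let $\rho=\Delta z_3>0$ and $m=\Delta s/\rho$, and let $\hat m$ be the point of $[-1,-1/K]$ nearest to $m$. Define
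$$\Xi(z^+,z^-)=\Delta H-\hat m\,\Delta H_3 .$$

**Lemma 7.** *Suppose that $W$ has range $[\tau_0,\tau_1]$ on both an upper arc and a lower arc. Let $z^\pm(\tau)$ be their points with $W=\tau$, and let $\Xi(\tau)=\Xi(z^+(\tau),z^-(\tau))$.*

1. *If $z^+(\tau_0)=z^-(\tau_0)$, then $\Xi<0$ on $(\tau_0,\tau_1)$.*
2. *If $z^+(\tau_1)=z^-(\tau_1)$, then $\Xi>0$ on $(\tau_0,\tau_1)$.*

**Proof** In this proof primes denote derivatives in $\tau$. The function $\Xi$ is locally Lipschitz on $(\tau_0,\tau_1)$. Since $\hat m$ is bounded, $\Xi$ tends to zero at an endpoint where the arcs meet. We will find an integrable function $\beta$ with $\Xi'<\beta\,\Xi$ almost everywhere. Then $\Xi\exp(-\int_{\tau_0}^\tau\beta)$ is strictly decreasing, and both claims follow.

By (4), $(\Delta H)'=\Delta v$. On each arc, $H_3'=y_3p/\eta=p-\kappa p/\eta$. Since $\kappa p\geq0$ and $\eta^-<0<\eta^+$, we get $(\Delta H_3)'\le\Delta p$. As $\hat m<0$, this gives
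$$\Xi'\le\Delta v-\hat m\,\Delta p-\hat m'\,\Delta H_3.\tag{6}$$
Also, the equations $\Delta W=0$ and $\Delta s=m\rho$ give
$$\theta\,\Delta z_1=(1+Km)\rho,\qquad \theta\,\Delta z_2=-(1+m)\rho.\tag{7}$$

*Where $m\ge-1/K$,* we have $\hat m'=0$ almost everywhere, and $\Delta z_2<0$ by (7). So (6) gives $\Xi'\le(1-1/K)\Delta y_2<0$. We take $\beta=0$ here.

*Where $m\le-1$,* we have $\hat m'=0$ almost everywhere and $\Delta z_1<0$. So $\Xi'\le\theta\,\Delta y_1<0$. Again we take $\beta=0$.

*Where $-1<m<-1/K$,* put $g^\pm=v^\pm-mp^\pm$ and $\lambda=\Delta H_3/\rho$. Differentiating $m=\Delta s/\rho$ gives $\rho m'=g^+/\eta^+-g^-/\eta^-$. Thus (6) reads
$$\Xi'\le g^+\Big(1-\frac{\lambda}{\eta^+}\Big)-g^-\Big(1-\frac{\lambda}{\eta^-}\Big).\tag{8}$$
The number $\lambda$ is the mean of $f_3$ on $[z_3^-,z_3^+]$. Hence $\eta^-\le y_3^-<\lambda<y_3^+\le\eta^+$, and both brackets in (8) are positive.

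By (7),
$$g^\pm=(1+m)y_2^\pm-(1+Km)y_1^\pm=-\frac\theta\rho\big(y_1^\pm\Delta z_1+y_2^\pm\Delta z_2\big).$$
The function $H$ is strictly convex with gradient $(y_1,y_2)$, and $(\Delta z_1,\Delta z_2)\ne0$. Therefore
$$g^+<-\frac\theta\rho\,\Delta H<g^- .$$
Substituting in (8), we obtain
$$\Xi'<\frac\theta\rho\Big(\frac1{\eta^+}+\frac1{|\eta^-|}\Big)\lambda\,\Delta H .$$
Since $m<0$, we have $\lambda\,\Delta H=\lambda\,\Xi+m\rho\lambda^2\le\lambda\,\Xi$. So we may take
$$\beta=\frac{\theta\lambda}{\rho}\Big(\frac1{\eta^+}+\frac1{|\eta^-|}\Big).$$

It remains to check that $\beta$ is integrable. The interval $[z_3^-,z_3^+]$ contains $0$ and has length $\rho$. So $|\lambda|/\rho$ is at most the Lipschitz constant of $f_3$ on a fixed compact interval. The integrals $\int d\tau/|\eta^\pm|$ are the durations of the two arcs, which are finite. ∎

**A modified flow.** The original system need not have a continuous return map, because trajectories can touch the plane $z_3=0$ tangentially along $\mathcal C$. We use the freedom in $\kappa$ to repair this.

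Fix $\delta\in(0,1)$ and a Lipschitz function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\delta]$ and $0$ on $[2\delta,\infty)$. For $N>0$ let
$$\kappa^\pm(z)=\pm Ne^{\pm W}\chi(\pm z_3)\,\chi(\pm p)\max(\pm p,0).$$
Let $X^\pm$ be the locally Lipschitz vector field (3) with $\eta=y_3+\kappa^\pm$. We use $X^+$ in $\{z_3\ge0\}$, where it produces upper arcs, and $X^-$ in $\{z_3\le0\}$, where it produces lower arcs. In these half-spaces they agree with the original field outside the tube
$$T_\delta=\{|z_3|\le2\delta,\ |p|\le2\delta\}.$$

**Lemma 8.** *If a trajectory of the original field or of $X^+$ has $z_3\ge0$ for all $t\le0$, then it tends to the origin as $t\to-\infty$.*

**Proof** Since $\eta\ge y_3\geq 0$, the function $W$ is nondecreasing for $t\le0$. Suppose it takes a negative value. After a time shift, there is $\epsilon>0$ with $z_1+Kz_2\le-\epsilon$ for all $t\le0$. We reach a contradiction in each of three cases.

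- *Suppose $z_1(t_1)>0$ for some $t_1\leq 0$.* At any zero of $z_1$ we have $z_2<0$, and hence $\dot z_1<0$. So $z_1>0$ for all $t\le t_1$. For these times $\dot z_3\ge|f_2(-\epsilon/K)|$, which makes $z_3$ negative in the past.
- *Suppose $z_1\le0$ for all $t\le0$, and $z_2(t_1)<0$ for some $t_1\le0$.* Then $\dot z_2\ge0$, so $\dot z_1\le f_2(z_2(t_1))<0$ for $t\le t_1$. This makes $z_1$ positive in the past.
- *Suppose $z_1\le0\le z_2$ for all $t\le 0$.* Then $z_1\le-\epsilon$ and $\dot z_2\ge|f_1(-\epsilon)|$. This makes $z_2$ negative in the past.

Thus $W\ge0$, and $\int_{-\infty}^0\eta\,dt<\infty$. Since $v$ is bounded, (4) shows that $H$ is bounded for $t\le0$. Hence $z_1$ and $z_2$ are bounded, and so is $z_3=\theta W-z_1-Kz_2$.

The $\alpha$-limit set is therefore nonempty, compact and invariant, and $W$ is constant on it. On this set $\eta\equiv0$, so $z_3\equiv0$ and $p\equiv0$. By (5), the set is $\{0\}$. ∎

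**Lemma 9.** *Let $N$ be sufficiently large, depending on $\delta$. Let $z(t)$, $t\in(t_*,0]$, be a trajectory of $X^+$ in $\{z_3>0\}$, where $t_*\ge-\infty$. If it tends to a point $z^*\in\mathcal C$ as $t\downarrow t_*$, then $p\ge0$ along it.*

**Proof** If $W(z^*)<0$, then (5) gives $\dot p<0$ near $z^*$. This would make $p$ and $z_3$ negative at the start. Hence $W(z^*)\ge0$, and $W>0$ along the trajectory.

Take $N\ge2/\theta$ with $N\delta>1+\sup|f_1|+\sup|f_2|$. As long as $z_3\le\delta$ and $p\le\delta$, we have $\eta\ge Ne^W\max(p,0)$. So $\dot z_3\le e^{-W}\dot W/N$, and integration gives
$$z_3\le\frac{1-e^{-W}}N\le\frac{\min(1,W)}N<\delta.\tag{9}$$
Moreover, $p$ cannot reach $\delta$. At that moment we would have $\eta\ge N\delta>\max(y_1,y_2)$, and so $\dot p<0$ by (4). Hence (9) holds along the whole trajectory.

Consider a time at which $p=0$. Then $y_2=Ky_1$, and (9) gives $z_1+Kz_2\ge\theta W/2$. Thus $z_1,z_2>0$, and one of them is at least $\theta W/(2+2K)$. The functions $f_1,f_2$ are increasing with positive derivative at zero, so
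$$y_2\ge y_1\ge\gamma\min(1,W)$$
for a constant $\gamma>0$ independent of $N$. At the same time, $\eta=f_3(z_3)\le L\min(1,W)/N$, where $L=\max_{[0,1]}f_3'$. If $N>L/\gamma$, then (4) gives $\dot p>0$.

So $p$ can cross zero only upwards. If $p(t_1)<0$, then $p<0$ on $(t_*,t_1]$. This gives $z_3(t_1)<0$, a contradiction. ∎

**Proof of Theorem 6**

*Step 1: a global return map.* For each $\delta$, fix $N$ so that Lemma 9 and its mirror image hold. Follow $X^+$ backwards from a point of $\Sigma^-$. The trajectory enters $\{z_3>0\}$. It cannot blow up there, because $W$ decreases in backward time and so the field stays bounded.

The starting point has $p<0$. By Lemmas 8 and 9, the backward trajectory cannot remain in $\{z_3>0\}$ forever. It therefore reaches the plane $z_3=0$, necessarily with $p\ge0$, and Lemma 9 excludes $p=0$. So it arrives in $\Sigma^+$. In the same way, following $X^-$ backwards takes every point of $\Sigma^+$ to $\Sigma^-$.

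Let $F_\delta:\Sigma^+\to\Sigma^-\to\Sigma^+$ be the composition of these maps. It is continuous by transversality and injective by uniqueness of solutions. A flow map between transversals preserves the orientations induced by $\mathbb R^3$ and the direction of crossing. Both $X^+$ and $X^-$ have third component $p$, so they induce the same orientations on $\Sigma^\pm$. Hence $F_\delta$ preserves orientation.

In the coordinates $(y_1,y_2)$, the set $\Sigma^+$ is the intersection of an open rectangle with an open half-plane. It is thus homeomorphic to $\mathbb R^2$.

*Step 2: no fixed points.* For $u\in\Sigma^+$, an upper arc leads from $F_\delta(u)$ to a point of $\Sigma^-$, and a lower arc leads from there to $u$. The arcs meet at their largest value of $W$. By Lemma 7(2),
$$\Xi>0\quad\text{at every level of $W$ interior to both arcs.}\tag{10}$$
If $F_\delta(u)=u$, Lemma 7(1) gives the opposite sign. So $F_\delta$ has no fixed point.

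*Step 3: a disk moved off itself.* Fix $u_0\in\Sigma^+$ and put $p_0=p(u_0)$. A short piece of the original trajectory through $u_0$ has $p>p_0/2$. It consists of a lower arc ending at $u_0$ and an upper arc starting there. By Lemma 7(1), these arcs have $\Xi<0$ at some level $\tau_*>W(u_0)$.

By continuity, there is an open disk $U\subset\Sigma^+$ around $u_0$ with the following property. For all $u,u'\in U$, the original backward trajectory of $u$ and forward trajectory of $u'$ reach the level $\tau_*$ while $p>p_0/2$, and the two points reached have $\Xi<0$.

If $\delta<p_0/4$, these pieces of trajectory avoid $T_\delta$. Then $F_\delta(u)=u'$ would contradict (10). Thus $F_\delta(U)\cap U=\emptyset$, and Corollary 3 gives
$$F_\delta^n(U)\cap U=\emptyset\qquad\text{for all $n\geq1$ and all $\delta<p_0/4$}.\tag{11}$$
Note that $U$ does not depend on $\delta$.

*Step 4: no limit points on $\Sigma^\pm$.* Suppose $u_0$ lies in a limit set of the original system. The set of points of $U$ whose original backward trajectory meets $U$ again is then nonempty. It is open by transversality.

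The union of the original trajectories that meet $\mathcal C$ is a $C^1$ image of $\mathcal C\times\mathbb R$, so it has volume zero. Being invariant, it contains no nonempty open subset of $U$. Hence some original trajectory segment of positive duration goes from $u'\in U$ to $u\in U$ and avoids $\mathcal C$.

This segment is compact, so it avoids $T_\delta$ for small $\delta$. It crosses the plane $z_3=0$ transversally and finitely often. Thus $u'=F_\delta^n(u)$ for some $n\geq1$, contradicting (11). So limit sets avoid $\Sigma^+$, and by reflection they also avoid $\Sigma^-$.

*Step 5: conclusion.* Suppose a limit set $\Lambda$ contains a nonzero point. On any nonstationary trajectory in $\Lambda$, all zeros of $z_3$ lie in $\mathcal C\setminus\{0\}$, where $\ddot z_3\neq0$ by (5). So $z_3$ never changes sign. Consequently $W$ is monotone on the trajectory, and by Lemma 8 or its mirror image the trajectory tends to $0$ as $t\to-\infty$. In particular, $0\in\Lambda$.

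For small $r>0$, the trajectory that generates $\Lambda$ therefore has arbitrarily remote segments that start on $|z|=r$, stay in $|z|\le r$, and end arbitrarily near the origin. Their durations tend to infinity, since the origin is a rest point. A limit of their starting points is a point $u\in\Lambda$ with $|u|=r$ and bounded forward trajectory.

The function $W$ is constant on the $\omega$-limit set of $u$. As at the end of the proof of Lemma 8, that set is $\{0\}$. So along the trajectory of $u$, the function $W$ is monotone and tends to zero in both time directions. It vanishes identically, which gives $z_3\equiv p\equiv0$. By (5), $u=0$, a contradiction. ∎

### 3.4 Proof of Theorem 1

*Part 1.* Let $q=-A^{-1}c$, so that $\frac{d}{dt}A^{-1}z=x-q$. If $q\notin(0,1)^3$, some coordinate of $A^{-1}z$ is strictly monotone along every trajectory. There are then no limit points in $\mathbb R^3$, so $|z(t)|\to\infty$.

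If $q\in(0,1)^3$, Theorems 5 and 6 show that the equilibrium is the only possible limit point. A trajectory that accumulates there without converging would also have a limit point on a small surrounding sphere. So every trajectory converges to the equilibrium or has $|z(t)|\to\infty$.

The Jacobian at the equilibrium is $A\,\mathrm{diag}(f_i'(0))$, which has trace zero and nonzero determinant. It has no purely imaginary pair of eigenvalues, since the third eigenvalue would then be zero. The equilibrium is thus a hyperbolic saddle, and its stable manifold has measure zero.

*Part 2.* Choose $\ell\neq0$ with $\ell^TA=0$. Then $\ell\cdot z(t)=\ell\cdot z(0)+(\ell\cdot c)\,t$. If $\ell\cdot c\ne0$, then $|z(t)|\to\infty$. Otherwise each trajectory lies in a plane.

*Part 3.* By parts 1 and 2, an interior recurrent point is stationary or lies in an invariant plane. A boundary point lies in an invariant face of the cube. So every recurrent point is stationary or periodic.

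By the Poincaré recurrence theorem, every ergodic invariant probability measure of the flow is then supported on a rest point or a periodic orbit. Such measures have entropy zero, and the variational principle gives topological entropy zero. ∎

## 4 Discussion of Results

### 4.1 Friend-or-foe triangles

Consider a triangle with $n$ zero-sum edges and $3-n$ coordination edges, with $a_{ij}\ne0$ for all $i\neq j$. Then
$$\det A=a_{12}a_{23}a_{31}\big(1+(-1)^n\big).$$
Thus **(z-z-z)** and **(c-c-z)** are exactly the singular types. The **(z-z-c)** type falls under part 1 of Theorem 1, so it never has an interior periodic orbit or invariant torus.

The interior cycles of the singular types are fragile. Any change of payoffs that makes the determinant nonzero destroys all of them.

### 4.2 z-z-c games

Nagarajan et al. (2018, Figure 6) simulated the following family. Agent 1 plays Matching Pennies against agents 2 and 3, who play its coordination version with weight $\mu>0$. They tested $\mu=0.2$ and $\mu=5$, and reported a boundary cycle that gives way to convergence as $\mu$ grows. We can now prove this and locate the transition.

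**Corollary 10.** *In this family, consider an interior replicator trajectory that does not converge to the uniform equilibrium. If $\mu<1$, its $\omega$-limit set is the heteroclinic cycle that bounds the rectangle $\{x_2=x_3\}$. If $\mu>1$, it converges to a Nash equilibrium on the boundary.*

**Proof** With $\xi_i=2x_i-1$, the equations are
$$\dot z_1=2(\xi_2+\xi_3),\qquad \dot z_2=2(\mu\xi_3-\xi_1),\qquad \dot z_3=2(\mu\xi_2-\xi_1).$$
Hence $\frac d{dt}|z_2-z_3|=-2\mu|\xi_2-\xi_3|$. So $\xi_2-\xi_3$ is integrable. It also has bounded derivative, and therefore tends to zero. By Theorem 1, the $\omega$-limit set lies in the perimeter of the rectangle, where
$$\dot\xi_1=2(1-\xi_1^2)\,\xi_2,\qquad \dot\xi_2=(1-\xi_2^2)(\mu\xi_2-\xi_1).$$

We use two standard facts. Compact $\omega$-limit sets are connected and internally chain transitive (Conley, 1978). The limit of a convergent interior trajectory is a Nash equilibrium (Hofbauer and Sigmund, 1998).

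For $\mu<1$, the perimeter is a directed cycle whose only rest points are its four corners. Its internally chain transitive sets are the corners and the whole cycle. No corner is a Nash equilibrium, so the limit set is the whole cycle.

For $\mu>1$, the perimeter also contains the rest points $(\xi_1,\xi_2)=\pm(1,1/\mu)$, which repel along it in both directions. There is then no cycle, and the only internally chain transitive sets are single rest points. ∎

### 4.3 Related Work

The closest work is Nagarajan et al. (2018), from which we take the setting and the argument for singular $A$. The use of log-odds coordinates and K-L divergences follows Hofbauer (1996) and Piliouras and Shamma (2014). Nagarajan, Balduzzi and Piliouras (2020) extended the conservation-law approach to follow-the-regularized-leader in structured networks of competing and cooperating agents.

Czechowski and Piliouras (2022) proved a Poincaré–Bendixson theorem for binary games with any number of agents, provided each agent is influenced by at most one other. On a triangle this allows at most one nonzero entry in each row of $A$. Fujimoto, Ariu and Abe (2024) found a Lyapunov function for a cyclically symmetric three-player family with a uniform equilibrium. Their formula for the derivative of the total K-L divergence is a symmetric instance of Lemma 4. Theorem 1 needs neither sparsity nor symmetry. The application of Brouwer's plane theory to differential equations goes back to Massera (1950).

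Our proofs rely on the zero diagonal of $A$. Peixe and Rodrigues (2021) allow interaction within each of three populations, which makes the diagonal nonzero. Combining numerical and analytic arguments, they find strange attractors on the same cube, in vector fields arbitrarily close to their replicator systems.

## 5 Conclusion

Replicator dynamics with three binary agents and pairwise interactions have no recurrent behavior beyond rest points and periodic orbits, whatever the payoffs. Interior oscillation can persist only on the hypersurface $\det A=0$. Away from it, almost every trajectory approaches the boundary. We have identified the boundary limit sets only for the family in Corollary 10, and their classification for general payoffs remains open.
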